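\documentclass[aps,prl,onecolumn,nofootinbib]{revtex4-2}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Cov}{\operatorname{Cov}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The Limit Shape of a Sorted Optimization-Induced Matrix Determines the Parisi Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider the matrix induced by one Gibbs sample of the symmetric Gaussian maximum-average subtensor problem, of any order $p\ge2$ and at fixed density $0<m<1$. Sort its rows and columns by their sums and subtract the row and column means. At every inverse temperature $0<\beta<\infty$, we prove that the block sums of the remainder converge to those of an explicit, deterministic, negative semidefinite kernel. The rank of this kernel is the number of points in the support of the Parisi measure, so it equals $k+1$ under $k$-step replica symmetry breaking. Together with the limiting law of the row sums, the kernel determines $\beta$ and the entire Parisi measure. For the exact maximizer the limit also exists, and its rank is infinite.
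\end{abstract}
\maketitle

A matrix selected by an optimization principle carries traces of the selection. The spectrum is one place to look for them, but it forgets which row is which. In data analysis one usually keeps that information. The rows and columns are ordered by their sums, the row and column means are removed, and one inspects the remainder, known as the interaction term. Bhamidi, Dey and Nobel analyzed this term for large-average submatrices of fixed size in a Gaussian matrix \cite{BDN}. For both global and local optima, it has asymptotically the same law as if no selection had taken place. They singled out linear size as a regime requiring new ideas. For symmetric matrices, the optimal value in that regime is given by a Parisi formula \cite{JS,GJS}, and the phase diagrams of the matrix and tensor problems have been computed by the replica method \cite{Erba1,Erba2}. These results do not describe the interaction term.

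Spin-glass theory suggests that this term should not be pure noise at linear size. Row sums are local fields, whose distribution follows from the Parisi solution \cite{SD} and has been studied rigorously in generic Ising models \cite{AJ1,AJ2}. Moreover, stability arguments and simulations indicate that spins with weak local fields tend to frustrate one another \cite{MW,Yan}. The mean coupling between two sites should therefore depend on both of their fields.

P\'erez Castillo recently introduced the matrices obtained by contracting the disorder tensor along its own Gibbs samples \cite{PC}. He found that the bulk spectrum of one such matrix is independent of the glassy phase, and turned to the difference of two matrices to see the overlap distribution. Here we keep a single matrix and ask what it looks like once it is sorted, and how much of the Parisi order parameter can be read from it.

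The answer is that the sorted matrix has a deterministic limit shape, and at positive temperature this shape determines the whole order parameter. The interaction term converges to a negative semidefinite kernel whose rank counts the levels of replica symmetry breaking (RSB). The convergence holds with probability exponentially close to one, so the observable needs neither a second replica nor an average over the disorder. All results concern the pure model, with no perturbation added to the Hamiltonian. They extend in part to zero temperature, where the interaction term of the true optimum has infinite rank, in contrast with the fixed-size picture of Ref.~\cite{BDN}.

The mechanism is Gaussian integration by parts. It expresses the mean of an entry as a contribution of the sample itself, minus a contribution of a second, unobserved sample. Centering removes the first. The second is a mixture of rank-one kernels, one for each possible overlap. The kernels belonging to different overlaps decay at different rates on the weakest rows, and this allows them to be separated.

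To be precise, fix $p\ge2$ and $0<m<1$, put $\xi(q)=q^p$, and let $n/N\to m$. For independent standard Gaussians $J_A$ indexed by the $p$-subsets of $[N]$, set
\begin{equation}
H(\sigma)=\sqrt{\frac{p!}{N^{p-1}}}\sum_{|A|=p}J_A\prod_{i\in A}\sigma_i\,,\qquad \sigma\in\{0,1\}^N .
\end{equation}
We identify $\sigma$ with a subset of $[N]$, and write $H_i$ and $H_{ij}$ for the partial derivatives of this multilinear polynomial. The Gibbs measure is $G_\beta(\sigma)=e^{\beta H(\sigma)}/Z$ on the sets of size $n$, and $\PP_\beta$ is the joint law of $J$ and one sample $\sigma$. The active block of the induced matrix of Ref.~\cite{PC}, and its normalized row sums, are
\begin{equation}
M=\big(H_{ij}(\sigma)\big)_{i,j\in\sigma}\,,\qquad h_i=\frac1{p-1}\sum_{j\in\sigma}M_{ij}=H_i(\sigma)\,.
\end{equation}
For $p=2$, $M$ is the selected principal submatrix, up to scale. The interaction term is $\Pi M\Pi$, where $\Pi=I-\mathbf 1\mathbf 1^{\mathsf T}/n$.

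A \emph{test function} is a bounded $C^1$ function with bounded derivative. For such a function $\phi$, define
\begin{equation}
\pi_N(\phi)=\frac1n\sum_{i\in\sigma}\phi(h_i)\,,\qquad
Q_N(\phi)=\frac1n\sum_{i,j\in\sigma}\phi(h_i)(\Pi M\Pi)_{ij}\phi(h_j)\,.
\end{equation}
Given cuts $0=\tau_0<\tau_1<\dots<\tau_L=1$, sort the rows by increasing $h_i$, and let band $a$ consist of the positions in $(\tau_{a-1}n,\tau_an]$. The $L\times L$ \emph{band matrix} is
\begin{equation}
B_{ab}=\frac1n\sum_{i\in\text{band }a}\ \sum_{j\in\text{band }b}(\Pi M\Pi)_{ij}\,.
\end{equation}
All these quantities are functions of $M$ alone.

Their limits are built from the Parisi equation. For a probability measure $\mu$ on $[0,m]$, with $x(s)=\mu[0,s]$, and for $\lambda\in\mathbb R$, let $\Phi$ solve
\begin{equation}
\partial_s\Phi+\tfrac12\xi''(s)\big[\partial_y^2\Phi+x(s)(\partial_y\Phi)^2\big]=0\,,\qquad
\Phi(m,y)=\log(1+e^{\lambda+\beta y})\,.
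\label{eq:pde}
\end{equation}
The Parisi formula at fixed density reads\footnote{For even $p$ this is Theorem 1 of Ref.~\cite{Pan05}. For every $p$, the lower bound follows from Theorem 1.1 of Ref.~\cite{HBChen}, applied to Boolean spins with the field chosen so that the limiting self-overlap is $m$; the upper bound is Guerra's, and follows from Eq.~\eqref{eq:guerra}. These references allow $|\sigma|=mN+o(N)$. The exact constraint gives the same limit, because changing $\varepsilon N$ spins moves $H$ by $O(\sqrt\varepsilon N)$, uniformly and with high probability.}
\begin{equation}
\lim_{N\to\infty}\frac1N\EE\log Z=\min_{\mu,\lambda}\mathcal P(\mu,\lambda)\,,\qquad
\mathcal P=\Phi(0,0)-\lambda m-\frac{\beta^2}2\int_0^m s\,\xi''(s)x(s)\,ds\,.
\label{eq:parisi}
\end{equation}
We fix a minimizer $(\mu,\lambda)$ and call $\mu$ the Parisi measure. Uniqueness is not assumed, although it follows from Theorems~\ref{th:shape} and~\ref{th:inverse}.

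Let $W_s$ be the continuous centered Gaussian process with independent increments and variance $\xi'(s)$. Put $U=\partial_y\Phi/\beta=\partial_\lambda\Phi$ and
\begin{equation}
dY_s=\beta\xi''(s)x(s)U(s,Y_s)\,ds+dW_s\,,\qquad Y_0=0\,,\qquad u_s=U(s,Y_s)\,.
\label{eq:sde}
\end{equation}
We use the following standard properties \cite{AC,JT,WKChen}; an affine change of variables reduces our terminal condition to the usual $\log\cosh$. The function $U$ takes values in $(0,1)$ and is Lipschitz and strictly increasing in $y$. The function $\Phi$ is nondecreasing in $x(\cdot)$. Both are continuous in $\mu$, uniformly in $(s,y)$. The process $u_s$ is a continuous martingale. Minimality in $\lambda$ gives $\EE u_s=U(0,0)=m$.

Now define a probability measure $\pi$, profiles $a_s$ and a kernel $K$ by
\begin{equation}
\int\phi\,d\pi=\frac1m\EE\big[u_m\phi(Y_m)\big]\,,\qquad
a_s(h)=\EE[u_s\mid Y_m=h]\,,\qquad \bar a_s=a_s-\int a_s\,d\pi\,,
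\label{eq:profiles}
\end{equation}
\begin{equation}
K(h,h')=m\beta\int\xi''(s)\,\bar a_s(h)\,\bar a_s(h')\,\mu(ds)\,.
\label{eq:K}
\end{equation}
One may think of $a_s(h)$ as the probability that a row with local field $h$ is also selected by another sample at overlap $s$. We regard $K$ as a positive semidefinite operator on $L^2(\pi)$, whose inner product is written $(\cdot,\cdot)_\pi$.

\begin{theorem}[Limit shape]\label{th:shape}
Let $0<\beta<\infty$. Then $\supp\mu\subset[m^2,m)$, and for every test function,
\begin{equation}
\pi_N(\phi)\to\int\phi\,d\pi\,,\qquad Q_N(\phi)\to-(\phi,K\phi)_\pi\,.
\label{eq:limits}
\end{equation}
For each $\delta>0$ and all large $N$, a deviation greater than $\delta$ has $\PP_\beta$-probability at most $e^{-cN}$, where $c>0$ depends only on $p,m,\phi,\delta$. The band matrix converges in probability to $\bar B_{ab}=-(\mathbf 1_{\mathcal I_a},K\mathbf 1_{\mathcal I_b})_\pi$, where $\mathcal I_a$ is the interval between the quantiles of $\pi$ of orders $\tau_{a-1}$ and $\tau_a$.
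\end{theorem}

\begin{theorem}[Counting the levels]\label{th:rank}
For $0<\beta<\infty$, the rank of $K$ is the number $|\supp\mu|\in\{1,2,\dots,\infty\}$ of points in the support of the Parisi measure. For Lebesgue-almost every choice of cuts, $\bar B$ has rank $\min(L-1,|\supp\mu|)$.
\end{theorem}

In particular, three generic bands suffice to distinguish the phases: the limiting $3\times3$ matrix has rank one if $\mu$ is replica symmetric, and rank two otherwise.

The next result is stated for arbitrary trial measures. The recovery of $\mu$ therefore makes no use of the variational problem \eqref{eq:parisi}.

\begin{theorem}[Recovering the measure]\label{th:inverse}
Fix $p$ and $m$. For any $0<\beta<\infty$ and any probability measure $\mu$ with support in $(0,m]$, choose $\lambda$ so that $U(0,0)=m$, and define $\pi$ and $K$ by Eqs.~\eqref{eq:profiles} and \eqref{eq:K}. The map $(\beta,\mu)\mapsto(\pi,K)$ is injective.
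\end{theorem}

\begin{theorem}[The optimum]\label{th:zero}
Let $M$ be induced by the maximizer $\sigma^*$ of $H$ among the sets of size $n$. There are a nonatomic probability measure $\pi_\infty$ and a bounded positive semidefinite operator $K_\infty$ on $L^2(\pi_\infty)$ for which Eq.~\eqref{eq:limits} and the convergence of the band matrix hold in probability. The limits in Eq.~\eqref{eq:limits} are the $\beta\to\infty$ limits of those in Theorem~\ref{th:shape}. The operator $K_\infty$ has infinite rank.
\end{theorem}

We turn to the proofs. For configurations with overlap $R=N^{-1}\sum_i\sigma_i\sigma_i'$ and for $i\ne j$, counting common tuples gives
\begin{equation}
\begin{gathered}
\EE H(\sigma)H(\sigma')=N\xi(R)+O(1)\,,\qquad
\EE H_i(\sigma)H_i(\sigma')=\xi'(R)+O(N^{-1})\,,\\
\EE H_{ij}(\sigma)H_{ij}(\sigma')=N^{-1}\xi''(R)+O(N^{-2})\,.
\end{gathered}
\label{eq:cov}
\end{equation}
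Deleting a subscript $j$ from the second factor multiplies the covariance by $\sigma_j'$.

For fixed $\sigma$, the matrix $M$ is linear in $J$, and Cauchy--Schwarz gives $\|M\|\le\|M\|_F\le C|J|/\sqrt N$. Thus $v^{\mathsf T}Mv$ has variance $O(1/N)$ for each fixed unit vector $v$. A union bound over $\sigma$ and over a net of the sphere shows that $\max_\sigma\|M\|$ has bounded moments, and that
\begin{equation}
\max_\sigma\|M\|\le C\,,\qquad \max_\sigma|H(\sigma)|\le CN
\label{eq:norm}
\end{equation}
outside an event of probability $e^{-N}$.

The first step is concentration. It rests on the log-concavity of the disorder given the sample, a device also used in Refs.~\cite{AL,BM}.

\begin{lemma}\label{lem:conc}
Let $F$ be $\pi_N(\phi)$ or $Q_N(\phi)$. There are numbers $\bar F_N$ such that $\PP_\beta(|F-\bar F_N|>\delta)\le e^{-cN}$ for large $N$, with $c>0$ depending only on $p,m,\phi,\delta$.
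\end{lemma}

\begin{proof}
By permutation symmetry, the conditional law of $(F,\|M\|)$ given $\sigma$ does not depend on $\sigma$, so we may fix $\sigma$. The conditional density of $J$ is proportional to $\exp(-|J|^2/2+\beta H(\sigma)-\log Z)$. Here $H(\sigma)$ is linear in $J$ and $\log Z$ is convex. By the Bakry--\'Emery criterion \cite{Ledoux}, a $\Lambda$-Lipschitz function of $J$ deviates from its mean by $\delta$ with probability at most $2e^{-\delta^2/(2\Lambda^2)}$.

For two disorders we have $|h-h'|\le\sqrt n\,\|M-M'\|$. Hence $F$ is $O(N^{-1/2})$-Lipschitz on $\{\|M\|\le C\}$. Extend it to all $J$ with the same Lipschitz constant, and use Eq.~\eqref{eq:norm}.
\end{proof}

Since the concentration is exponential, $\bar F_N$ can be computed in any system that is close enough to the original one. We take a point near the end of Guerra's interpolation \cite{Guerra}.

Choose finitely supported measures $\mu_N\to\mu$ with atoms at $0$ and $m$. Let $(v_\alpha)$ be the weights of the Ruelle cascade whose overlap $q(\alpha,\alpha')$ has law $\mu_N$, with $q(\alpha,\alpha)=m$. Let $z_i(\alpha)$ be independent centered Gaussian fields with covariance $\xi'(q(\alpha,\alpha'))$. We need two known properties of cascades \cite{BS,PT,PanBook,AJ2}.

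(a) Reweighting $v_\alpha$ by $\exp f(z_1(\alpha),\dots,z_k(\alpha))$, with $f$ Lipschitz, does not change the averaged law of the overlap array $q_{ll'}=q(\alpha^l,\alpha^{l'})$ of independent samples.

(b) Take $f=\sum_{i\le k}\Phi(m,z_i)$, and define $\Phi$ and $Y$ using $\mu_N$. Then $\EE\log\sum_\alpha v_\alpha e^f=k\Phi(0,0)$. Under the averaged reweighted measure, given $q_{12}=s$, the pairs $(z_i(\alpha^1),z_i(\alpha^2))$ are independent copies of $(Y_m^1,Y_m^2)$. Here $Y^1$ and $Y^2$ solve Eq.~\eqref{eq:sde} and \emph{branch at $s$}: their noises agree up to time $s$ and have independent increments afterwards.

For $0\le t\le1$, let $\langle\cdot\rangle$ denote the average over independent pairs $(\sigma^l,\alpha^l)$, with $|\sigma^l|=n$ and weights proportional to $v_\alpha e^{\mathcal H}$, where
\begin{equation}
\mathcal H(\sigma,\alpha)=\beta\sqrt t\,H(\sigma)+\beta\sqrt{1-t}\sum_i\sigma_iz_i(\alpha)\,.
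\end{equation}
Write $R_{ll'}$ for the overlap of $\sigma^l$ and $\sigma^{l'}$.

\begin{lemma}\label{lem:interp}
One can choose $t=t_N\to1$ so that $\EE\langle|R_{12}-q_{12}|\rangle\to0$. For this choice, any events $\mathcal E$ depending on $(J,\sigma)$ with $\PP_\beta(\mathcal E)\le e^{-cN}$ satisfy $\EE\langle\mathbf 1_{\mathcal E}\rangle\to0$.
\end{lemma}

\begin{proof}
Let $f_N(t)=N^{-1}\EE\log\sum_{\sigma,\alpha} v_\alpha e^{\mathcal H}$. By (a), applied at fixed $J$, the law of $q_{12}$ is $\mu_N$. Integration by parts gives, uniformly in $t$,
\begin{equation}
f_N'(t)=-\frac{\beta^2}2\int_0^ms\,\xi''(s)x(s)\,ds-\frac{\beta^2}2\EE\langle\Delta\rangle+o(1)\,,
\label{eq:guerra}
\end{equation}
where $\Delta=\xi(R_{12})-\xi(q_{12})-\xi'(q_{12})(R_{12}-q_{12})$. Both overlaps are nonnegative, so $\Delta\ge|R_{12}-q_{12}|^p$.

Inserting $e^{\lambda(|\sigma|-n)}$, dropping the constraint and using (b), we get $f_N(0)\le\Phi(0,0)-\lambda m+o(1)$. Equation \eqref{eq:parisi} then forces $\int_0^1\EE\langle\Delta\rangle\,dt\to0$, which provides $t_N$.

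Next put $V(\sigma)=\sum_\alpha v_\alpha e^{\beta\sqrt{1-t}\,\sigma\cdot z(\alpha)}$. On the event \eqref{eq:norm},
\[
\langle\mathbf 1_{\mathcal E}\rangle\le e^{o(N)}\,\frac{\sum_\sigma G_\beta(\sigma)V(\sigma)\mathbf 1_{\mathcal E}}{\sum_\sigma G_\beta(\sigma)V(\sigma)}\,.
\]
The numerator has mean $e^{o(N)}\PP_\beta(\mathcal E)$. By Jensen's inequality, the logarithm of the denominator is at least $\beta\sqrt{1-t}\sum_{\sigma,\alpha} G_\beta(\sigma)v_\alpha\,\sigma\cdot z(\alpha)$, whose second moment is $O(N)$. Hence $\langle\mathbf 1_{\mathcal E}\rangle\to0$ in probability.
\end{proof}

From now on $t=t_N$. The next lemma is a cavity computation. The constraint $|\sigma|=n$ prevents us from simply adding a spin, so we generate a chemical potential by moving particles, as in Widom's method \cite{Widom}.

\begin{lemma}\label{lem:cavity}
For a test function $\phi$, let $T_l(\phi)=N^{-1}\sum_i\sigma_i^1\sigma_i^l\,\phi(H_i(\sigma^1))$. In mean square under $\EE\langle\cdot\rangle$,
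\begin{equation}
T_1(\phi)\to m\int\phi\,d\pi\,,\qquad T_2(\phi)-m\int\phi\,a_{q_{12}}\,d\pi\to0\,.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Moment bounds.} Let $g(\sigma,\alpha)$ be a centered field, jointly Gaussian with $\mathcal H$. Suppose that its variances and all its covariances with $\mathcal H$ are bounded in absolute value by $C$. Tilting the Gaussian law by $e^{\theta g(\sigma,\alpha)}$ shifts $\mathcal H$ by at most $C|\theta|$ everywhere. Therefore
\begin{equation}
\EE\langle e^{\theta g}\rangle\le e^{C\theta^2/2+2C|\theta|}\qquad(\theta\in\mathbb R).
\label{eq:mgf}
\end{equation}
The same bound holds for the average $\langle\cdot\rangle'$ conditioned on $\sigma_1=\sigma_2=0$. By Eq.~\eqref{eq:cov}, it applies to $H_j$, to $z_j$, to $\sqrt NH_{ij}$ evaluated at any configuration determined by $\sigma$, and to
\[
y_j=\sqrt t\,H_j(\sigma)+\sqrt{1-t}\,z_j(\alpha)\,.
\]
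In particular, all moments of $y_j-H_j$ tend to zero.

\emph{The chemical potential.} Put $w=(N-n)^{-1}\sum_{j\in\sigma}e^{-\beta y_j}$. Truncate the exponential using Eq.~\eqref{eq:mgf}, and apply Lemmas~\ref{lem:conc} and~\ref{lem:interp}. This gives $w-\EE\langle w\rangle\to0$ in probability. By Eq.~\eqref{eq:mgf} and Cauchy--Schwarz, $\EE\langle w\rangle$ stays in a compact subset of $(0,\infty)$. It suffices to prove the lemma along each subsequence on which $\EE\langle w\rangle$ has a limit, which we call $e^{\lambda'}$.

\emph{Emptying two sites.} Let $\epsilon\in\{0,1\}^2$ and $k=\epsilon_1+\epsilon_2$. If $\sigma_1=\sigma_2=0$ and $I\subset\sigma$ has size $k$, let $\sigma^{I,\epsilon}$ be obtained by emptying $I$ and setting the first two spins to $\epsilon$. Each configuration beginning with $\epsilon$ arises in exactly $\binom{N-n-2+k}{k}$ ways. Hence, for any $F$,
\begin{equation}
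\frac{\langle F\,\mathbf 1_{(\sigma_1,\sigma_2)=\epsilon}\rangle}{\langle\mathbf 1_{\sigma_1=\sigma_2=0}\rangle}
=\binom{N-n-2+k}{k}^{-1}\Big\langle\sum_{I\subset\sigma,\,|I|=k}e^{\mathcal H(\sigma^{I,\epsilon},\alpha)-\mathcal H(\sigma,\alpha)}F(\sigma^{I,\epsilon},\alpha)\Big\rangle'.
\label{eq:swap}
\end{equation}
By multilinearity, the exponent is $\beta(\epsilon_1y_1+\epsilon_2y_2-\sum_{j\in I}y_j)$, plus a bounded number of terms $\pm\beta\sqrt t H_{ij}$. The changes of $y_1$ and $y_2$ under the move are also sums of boundedly many second derivatives. By Eq.~\eqref{eq:mgf}, all these corrections are $O(N^{-1/2})$ with exponential moments. The normalized sum over $I$ of $\exp(-\beta\sum_{j\in I}y_j)$ equals $w^k$, up to an error whose moments tend to zero.

Taking $F=1$ and summing over $\epsilon$ shows that $\langle\mathbf 1_{\sigma_1=\sigma_2=0}\rangle^{-1}$ has bounded mean. Events of vanishing probability under $\EE\langle\cdot\rangle$ therefore have vanishing probability under $\EE\langle\cdot\rangle'$. So $w\to e^{\lambda'}$ and $R_{12}-q_{12}\to0$ under $\EE\langle\cdot\rangle'$ too, in all moments.

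Now let $F$ be a bounded, uniformly continuous function of $q_{12}$ and of $(\sigma_i^l,y_i^l)_{i,l\le2}$. Applying Eq.~\eqref{eq:swap} to both replicas and to the normalization gives
\begin{equation}
\EE\langle F\rangle=\EE\,\frac{\big\langle\sum_{\epsilon^1,\epsilon^2}F\big(q_{12},(\epsilon_i^l,y_i^l)\big)\prod_{i,l\le2}e^{\epsilon_i^l(\lambda'+\beta y_i^l)}\big\rangle'}{\big(\big\langle\prod_{i\le2}(1+e^{\lambda'+\beta y_i})\big\rangle'\big)^2}+o(1)\,.
\label{eq:ratio}
\end{equation}
The errors pass through the quotient because the exact and approximate denominators are at least one, and both quotients are bounded.

\emph{Passing to the cascade.} On $\{\sigma_1=\sigma_2=0\}$, the fields $y_1$, $y_2$ and $\mathcal H$ involve disjoint sets of Gaussian variables. Given the replicas, $y_1$ and $y_2$ are thus independent, with covariance
\[
t\xi'(R_{ll'})+(1-t)\xi'(q_{ll'})+o(1)=\xi'(q_{ll'})+o(1)
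\]
in probability. By (a), the array $(q_{ll'})$ has the cascade law under $\EE\langle\cdot\rangle'$.

Truncate the fields in Eq.~\eqref{eq:ratio}, and approximate the reciprocal of the denominator by a polynomial. After Gaussian averaging, each term is the mean of a continuous function of $q_{12}$ and of the covariances of finitely many replicas. We may therefore replace $\langle\cdot\rangle'$ by the cascade and $y_i$ by $z_i$, at a cost $o(1)$.

By (b) and continuity in $\mu$, the two sites are asymptotically independent given $q_{12}=s$. At each site the fields are $(Y_m^1,Y_m^2)$, branching at $s$. Given the fields, the spins are independent Bernoulli variables with means $U(m,Y_m^l)$. So far these objects are defined with $\lambda'$ in place of $\lambda$. But $F=\sigma_1^1$ gives $U(0,0)=m$, and strict monotonicity forces $\lambda'=\lambda$.

By the martingale property, the limiting conditional mean of $\sigma_i^1\sigma_i^2\phi(y_i^1)$ is
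\[
\EE[u_su_m\phi(Y_m)]=m\int\phi\,a_s\,d\pi\,,
\]
which is continuous in $s$. Taking $F=\prod_{i\le2}\big(\sigma_i^1\sigma_i^2\phi(y_i^1)-m\int\phi\,a_{q_{12}}d\pi\big)$ gives $\EE\langle F\rangle\to0$. By exchangeability of the sites, this is the assertion about $T_2$. The same argument applies to $T_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:shape}]
Since $T_2(1)=R_{12}$, Lemmas~\ref{lem:interp} and~\ref{lem:cavity} give
\begin{equation}
\EE u_s^2=s\qquad(s\in\supp\mu).
\label{eq:selfcons}
\end{equation}
As $m^2\le\EE u_s^2<\EE u_s=m$, the support lies in $[m^2,m)$.

Put $\psi=\phi-\int\phi\,d\pi$ and $S=n^{-1}\sum_{i\ne j}\sigma_i\sigma_jH_{ij}\,\psi(H_i)\psi(H_j)$. Then $|Q_N(\phi)-S|\le C\|M\||\pi_N(\psi)|$, which tends to zero in mean under $\EE\langle\cdot\rangle$. Integrate by parts in $H_{ij}$, using Eq.~\eqref{eq:cov}:
\begin{equation}
m\,\EE\langle S\rangle=\EE\big\langle\beta\xi''(m)T_1(\psi)^2+2\xi''(m)T_1(\psi)T_1(\psi')-\beta\xi''(R_{12})T_2(\psi)^2\big\rangle+o(1)\,.
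\end{equation}
The middle term comes from differentiating $\psi(H_i)\psi(H_j)$, and the other two from the Gibbs weights. The first two terms vanish in the limit because $T_1(\psi)\to0$. Consequently
\[
\EE\langle Q_N(\phi)\rangle\to-m\beta\int\xi''(s)\Big(\int\psi\,a_s\,d\pi\Big)^2\mu(ds)=-(\phi,K\phi)_\pi\,.
\]

For $F=Q_N(\phi)$ or $\pi_N(\phi)$, Lemmas~\ref{lem:conc} and~\ref{lem:interp} and uniform integrability give $\EE\langle F\rangle-\bar F_N\to0$. This identifies $\lim\bar F_N$, and Lemma~\ref{lem:conc} gives Eq.~\eqref{eq:limits} with the stated probability.

Finally, $\pi$ has a density, given in Eq.~\eqref{eq:bridge} below. The indicator vector of a band can thus be approximated, in the norm $|\cdot|/\sqrt n$ and with high probability, by vectors $(\phi(h_i))_i$ with $\phi$ a test function. Polarization and Eq.~\eqref{eq:norm} give the convergence of $B$.
\end{proof}

To extract $\mu$ from $K$ we need the behavior of the profiles on weak rows. Let $(\beta,\mu,\lambda)$ be as in Theorem~\ref{th:inverse}. By Girsanov's theorem, It\^o's formula and Eq.~\eqref{eq:pde}, the law of $Y$ has density
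\[
\exp\int_0^mx(s)\,d\Phi(s,W_s)=e^{\Phi(m,W_m)}D\,,\qquad D=\exp\Big(-\int\Phi(s,W_s)\,\mu(ds)\Big)\in(0,1]\,,
\]
with respect to the law of $W$; compare Ref.~\cite{AC}. Let $\varphi$ be the density of $W_m$, and let $\EE_h$ denote expectation given $W_m=h$. Since $U(m,h)e^{\Phi(m,h)}=e^{\lambda+\beta h}$, the density of $\pi$ and the profiles are
\begin{equation}
\pi(h)=\frac1m\varphi(h)\,e^{\lambda+\beta h}\,\EE_hD\,,\qquad a_s(h)=\frac{\EE_h[D\,U(s,W_s)]}{\EE_hD}\,.
\label{eq:bridge}
\end{equation}
Under $\EE_h$, the process $W_s$ is $\gamma_sh$ plus a centered Gaussian bridge of variance $\xi'(m)\gamma_s(1-\gamma_s)$, where
\[
\gamma_s=\xi'(s)/\xi'(m)=(s/m)^{p-1}.
\]
Thus $\pi(h)$ is positive, and $a_s(h)$ is jointly continuous.

\begin{lemma}\label{lem:tail}
Suppose that $\supp\mu\subset[q_-,m]$ with $q_->0$, and put $\eta=\gamma_{q_-}/2$. As $h\to-\infty$, uniformly in $s\in[q_-,m]$,
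\begin{equation}
\frac{m\pi(h)}{\varphi(h)}=e^{\lambda+\beta h}(1+o(1))\,,\qquad
a_s(h)=A_se^{\beta\gamma_sh}\big(1+O(e^{\beta\eta h})\big)\,,
\label{eq:tail}
\end{equation}
where $A_s=\exp\big(\lambda+\tfrac12\beta^2\xi'(m)(1-\gamma_s^2)\big)$.
\end{lemma}

\begin{proof}
Let $\Phi_0(s,y)=\exp\big(\lambda+\beta y+\frac12\beta^2[\xi'(m)-\xi'(s)]\big)$. Comparison with $x\equiv0$ and $x\equiv1$, together with $v-v^2/2\le\log(1+v)\le v$, gives
\[
\Phi_0-Ce^{2\beta y}\le\Phi\le\Phi_0\,.
\]
For $y\le0$, bound the derivative of the convex function $\Phi(s,\cdot)$ by difference quotients of step $e^{\beta y/2}$. This yields $|U-\Phi_0|\le Ce^{3\beta y/2}$, an inequality that is immediate for $y\ge0$. We also have $U\le Ce^{\beta y}$ and $0\le1-D\le C\int e^{\beta W_{s'}}\mu(ds')$.

Gaussian integration and Cauchy--Schwarz now give $\EE_h\Phi_0(s,W_s)=A_se^{\beta\gamma_sh}$ and, for $h\le0$,
\[
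\begin{gathered}
\EE_h|U-\Phi_0|(s,W_s)\le Ce^{3\beta\gamma_sh/2},\qquad \EE_h(1-D)\le Ce^{2\beta\eta h},\\
\EE_h[(1-D)U(s,W_s)]\le Ce^{\beta(\gamma_s+2\eta)h}.
\end{gathered}
\]
Substitute these into Eq.~\eqref{eq:bridge}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rank}]
By continuity in $s$, we have $(\phi,K\phi)_\pi=0$ exactly when $\phi$ is orthogonal to $\bar a_s$ for every $s\in\supp\mu$. By Eq.~\eqref{eq:tail}, the constant function and these profiles $a_s$ have distinct exponential rates at $-\infty$. The $\bar a_s$ are therefore linearly independent, which gives the rank of $K$.

Let $r=\min(L-1,|\supp\mu|)$. The rows of $\bar B$ sum to zero, so its rank is at most $r$. Choose distinct points $s_1,\dots,s_r$ of the support, and put $f_j(c)=\int_{-\infty}^c\bar a_{s_j}\,d\pi$. The variables $D$ and $U(s_j,W_{s_j})$ depend only on the path up to time $\max\supp\mu<m$. Hence $\pi(h)$ and $a_{s_j}(h)\pi(h)$ are $e^{\beta h}$ times Gaussian convolutions of finite measures.

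The $f_j$ are thus real analytic and linearly independent, so $\det[f_j(c_i)]_{i,j\le r}\ne0$ for almost every $(c_1,\dots,c_r)$. For such thresholds, $K$ is positive definite on the span of the functions $\mathbf 1_{(-\infty,c_i]}$. Thresholds and cuts are related by a diffeomorphism, which completes the proof.
\end{proof}

The proof of Theorem~\ref{th:inverse} peels off $\mu$ in finitely many layers. It uses a local uniqueness property of Laplace transforms that is familiar from inverse spectral theory \cite{Simon}:
\begin{equation}
\int e^{\gamma h}\,\omega(d\gamma)=O(e^{b'h})\ \text{ as }h\to-\infty\quad\Longrightarrow\quad\omega=0\,,
\label{eq:laplace}
\end{equation}
for any finite signed measure $\omega$ on $[b,b')$. To see this, note that $\int e^{(b'-\gamma)z}\omega(d\gamma)$ is entire of exponential type, and is bounded on the left half-plane and on the positive real axis. By Phragm\'en--Lindel\"of in the two remaining quadrants it is bounded, hence constant. Its limit at $-\infty$ is zero, so it vanishes identically.

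\begin{proof}[Proof of Theorem~\ref{th:inverse}]
Suppose that $(\beta,\mu)$ and $(\tilde\beta,\tilde\mu)$ give the same pair $(\pi,K)$. The first formula in Eq.~\eqref{eq:tail} shows that they have the same $\beta$ and $\lambda$, and hence the same amplitudes $A_s$. Since $a_s(-\infty)=0$, they also have the same uncentered kernel
\begin{equation}
\begin{split}
K_0(h,h')&=K(h,h')-K(-\infty,h')-K(h,-\infty)+K(-\infty,-\infty)\\
&=m\beta\int\xi''(s)\,a_s(h)\,a_s(h')\,\mu(ds)\,.
\end{split}
\label{eq:K0}
\end{equation}

Choose $q_->0$ below both supports, and let $\eta$ be as in Lemma~\ref{lem:tail}. Assume that on $\{s:\gamma_s<b\}$ we have $\mu=\tilde\mu$, and $a_s=\tilde a_s$ for $\mu$-almost every $s$. This holds trivially for $b=2\eta$. Cancel the contribution of this set in Eq.~\eqref{eq:K0}, fix $h'$, and let $h\to-\infty$. Lemma~\ref{lem:tail} gives
\[
\int_{b\le\gamma_s<b+\eta}e^{\beta\gamma_sh}\,\xi''(s)A_s\big[a_s(h')\mu(ds)-\tilde a_s(h')\tilde\mu(ds)\big]=O(e^{\beta(b+\eta)h})\,.
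\]
By Eq.~\eqref{eq:laplace}, the signed measure in brackets vanishes on this layer.

Let $f$ and $\tilde f$ be the densities of $\mu$ and $\tilde\mu$ with respect to their sum. For almost every $s$ in the layer, $a_s(h')f(s)=\tilde a_s(h')\tilde f(s)$ for all rational $h'$, and hence for all $h'$. Letting $h'\to-\infty$ gives $f(s)=\tilde f(s)$, and then $a_s=\tilde a_s$. The assumption thus holds with $b+\eta$ in place of $b$. After finitely many steps $b>1$, so $\mu=\tilde\mu$.
\end{proof}

When $\mu$ consists of finitely many atoms $q_0<\dots<q_k$, the inversion is explicit. For $r\le k$ and $h\to-\infty$, the Cauchy--Binet formula and Lemma~\ref{lem:tail} give
\begin{equation}
\det\big[K_0(h-i,h-j)\big]_{i,j=0}^r\sim\prod_{0\le i<j\le r}\big(e^{-\beta\gamma_{q_i}}-e^{-\beta\gamma_{q_j}}\big)^2\ \prod_{j=0}^r m\beta\,\xi''(q_j)A_{q_j}^2\,\mu(\{q_j\})\,e^{2\beta\gamma_{q_j}h}\,.
\end{equation}
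The decay rates of successive determinants give the overlaps, and their prefactors give the weights.

It remains to treat the optimum. The convergence uses the fact that the rate in Theorem~\ref{th:shape} does not depend on $\beta$. Near-maximizers are controlled by perturbing with an independent copy of $H$, a standard device in the study of multiple valleys \cite{Chatterjee,DEZ}. The third step below is a Boolean counterpart of the theorem of Auffinger, Chen and Zeng that Ising models have infinitely many levels at zero temperature \cite{ACZ}.

\begin{proof}[Proof of Theorem~\ref{th:zero}]
We now display the dependence on $\beta\ge1$. Constants do not depend on $\beta$.

\emph{Convergence.} Let $\mathcal N$ be the set of configurations of size $n$ with $H(\sigma)\ge H(\sigma^*)-N/\beta$. Then
\[
1/G_\beta(\sigma^*)\le|\mathcal N|+2^Ne^{-N}\le2|\mathcal N|\,.
\]
For an independent copy $H'$, the field $H+\beta^{-1/2}H'$ has the law of $\sqrt{1+1/\beta}\,H$. Restricting its maximum to $\mathcal N$ gives $\EE\max_{\mathcal N}H'\le CN/\sqrt\beta$.

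Fix $\kappa>0$. If $|\mathcal N|\ge e^{\kappa N}$, then $\mathcal N$ contains at least $e^{\kappa N/2}$ points whose mutual Hamming distances are at least a constant times $N$. By Sudakov's inequality, the mean of $\max_{\mathcal N}H'$ given $H$ is then at least $c_\kappa N$. This conditional mean is always nonnegative, so $\PP(|\mathcal N|\ge e^{\kappa N})\le C_\kappa/\sqrt\beta$. For any event $\mathcal E$ we obtain
\[
\PP\big((J,\sigma^*)\in\mathcal E\big)\le C_\kappa/\sqrt\beta+2e^{\kappa N}\PP_\beta(\mathcal E)\,.
\]
Let $F$ be $\pi_N(\phi)$ or $Q_N(\phi)$, and let $F_\beta$ be its limit in Theorem~\ref{th:shape}. With $\kappa=c/2$ we get
\[
\limsup_{N\to\infty}\PP\big(|F(\sigma^*)-F_\beta|>\delta\big)\le C_{\phi,\delta}/\sqrt\beta\,.
\]
Hence $F_\beta$ is Cauchy as $\beta\to\infty$, and $F(\sigma^*)$ converges in probability to its limit.

\emph{The limiting objects.} Integration by parts and Lemma~\ref{lem:interp} give $N^{-1}\EE\langle H\rangle\to\beta\int(m^p-s^p)\,\mu_\beta(ds)$. The left side is bounded by a constant. Therefore
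\begin{equation}
\beta\int_0^mx_\beta(s)\,ds\le C\,,\qquad 0\le Y_s-W_s\le C_0\,,
\label{eq:drift}
\end{equation}
where $C_0$ bounds the total drift in Eq.~\eqref{eq:sde}. Put $\ell=\lambda/\beta$. The identity $m=\EE(1+e^{-\beta(Y_m+\ell)})^{-1}$ shows that $\ell$ is bounded.

It follows that the laws $\pi_\beta$ are tight, and that their limit $\pi_\infty$ has unbounded support. Since $\Phi$ is convex in $y$, Eq.~\eqref{eq:bridge} and Pr\'ekopa's theorem show that each $\pi_\beta$ is log-concave. Thus $\pi_\infty$ is log-concave and is not a point mass, so it has a density.

The inequality $|Q_N(\phi)|\le\|M\|\,\pi_N(\phi^2)$ shows that $\lim_\beta(\phi,K_\beta\phi)_{\pi_\beta}$ is the quadratic form of a bounded operator $K_\infty\ge0$ on $L^2(\pi_\infty)$. The band matrices converge as before.

By Eq.~\eqref{eq:drift}, we can pass to a sequence $\beta\to\infty$ along which $\ell\to\ell_\infty$ and $\beta\mu_\beta$ converges vaguely on $[0,m)$ to a locally finite measure $\nu$.

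\emph{The support of $\nu$ is infinite.} The derivative of $\mathcal P$ at $\mu_\beta$ in the direction of $\delta_q$ is nonnegative, and it equals \cite{WKChen}
\[
\frac{\beta^2}2\int_0^m\xi''(s)\big(\mathbf 1_{s\ge q}-x_\beta(s)\big)\big(\EE u_s^2-s\big)\,ds\,.
\]
Together with $\EE u_s=m$ and Eq.~\eqref{eq:drift}, this gives
\begin{equation}
\int_q^m\xi''(s)\,\EE[u_s(1-u_s)]\,ds\le C(m-q)^2+C/\beta\,.
\label{eq:opt}
\end{equation}

Suppose that $\nu$ has finite support, and hence finite mass. Fix $m/2\le s<s'<m$ and put $d=s'-s$. For large $\beta$, the drift of $Y$ on $[0,s']$ is bounded by a constant independent of $s'$. Define $y_*$ by $U(s',y_*)=1/2$. The martingale property, the bound $C_0$ and the symmetry of the Gaussian law give $-\ell-C_0\le y_*\le-\ell$.

On the event $|Y_s-y_*|\le\sqrt d$, the point $Y_{s'}$ falls on each side of $y_*$ with conditional probability at least $c>0$. Hence $u_s(1-u_s)\ge c^2/4$ on this event. Girsanov's theorem for bounded drifts and H\"older's inequality give
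\[
\PP\big(|Y_s-y_*|\le\sqrt d\big)\ge c'\,\PP\big(|W_s-y_*|\le\sqrt d\big)^{3/2}\ge c''d^{3/4}.
\]
Let $\beta\to\infty$ and then $s'\uparrow m$. We find that $\liminf_\beta\EE[u_s(1-u_s)]$ is at least a positive constant times $(m-s)^{3/4}$. By Fatou's lemma, this contradicts Eq.~\eqref{eq:opt} for $q$ close to $m$.

\emph{The rank is infinite.} Take any distinct points $s_1,\dots,s_r\in\supp\nu\subset[m^2,m)$, and choose $s_j^\beta\in\supp\mu_\beta$ converging to them. Along a further subsequence, the measures $(1-a_{s_j^\beta})\pi_\beta$ converge weakly to $g_j\pi_\infty$, for some functions $0\le g_j\le1$. For two diffusions branching at $s$,
\[
m\int_h^\infty(1-a_s)\,d\pi_\beta=\EE\big[\mathbf 1_{Y_m^1>h}\,u_m^1(1-u_m^2)\big]\,.
\]
By Eq.~\eqref{eq:drift}, for large $h$ we obtain
\[
\PP\big(W_m^1>h,\ W_m^2<-\ell_\infty-C_0\big)\le m\int_h^\infty g_j\,d\pi_\infty\le\PP\big(W_m^1>h-C_0,\ W_m^2<-\ell_\infty\big),
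\]
where the two Gaussians have variance $\xi'(m)$ and correlation $\gamma_{s_j}\in(0,1)$. As $h\to+\infty$, it follows that
\[
\log\int_h^\infty g_j\,d\pi_\infty\sim-\frac{h^2}{2\xi'(m)(1-\gamma_{s_j}^2)}\,,\qquad\text{and similarly}\qquad
\log\pi_\infty(h,\infty)\sim-\frac{h^2}{2\xi'(m)}\,.
\]
These rates are distinct, so $1,g_1,\dots,g_r$ are linearly independent in $L^2(\pi_\infty)$. Test functions are dense in this space. There is thus an $r$-dimensional space of test functions in which every $\phi\ne0$ has $\Cov_{\pi_\infty}(\phi,g_j)\ne0$ for some $j$.

For such $\phi$ and $j$, the covariance $\Cov_{\pi_\beta}(\phi,a_s)$ stays away from zero at $s=s_j^\beta$. By Eq.~\eqref{eq:selfcons}, $\EE(u_s-u_{s'})^2=|s-s'|$ for $s,s'\in\supp\mu_\beta$. So this covariance is H\"older continuous on $\supp\mu_\beta$, uniformly in $\beta$. It therefore stays away from zero on the part of $\supp\mu_\beta$ lying in a fixed neighborhood of $s_j$, and this part has $\beta\mu_\beta$-mass bounded below. Equation \eqref{eq:K} gives $(\phi,K_\infty\phi)_{\pi_\infty}>0$. The rank of $K_\infty$ is at least $r$, and $r$ is arbitrary.
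\end{proof}

These results are compatible with the universal bulk found in Ref.~\cite{PC}. The pattern \eqref{eq:K} has size $1/N$ per entry, while the entries fluctuate on the scale $N^{-1/2}$, and it emerges when rows with similar sums are pooled. Its sign gives an exact equilibrium form of the frustration discussed in Refs.~\cite{MW,Yan}: no band of rows is more strongly coupled to itself, in the limit, than its row and column means predict. Each level of the Parisi hierarchy adds one independent direction to this deficit.

Some questions remain open. The inversion in Theorem~\ref{th:inverse} uses the far tail of the limiting kernel, and we have not proved a stability estimate or a bound on the size $N$ needed for a given accuracy. At zero temperature we have determined the rank, but not an inversion formula. Non-Gaussian disorder and the problem in which rows and columns are selected separately lie outside the present argument. For the symmetric Gaussian problem at positive temperature, Eqs.~\eqref{eq:K} and \eqref{eq:tail} show that the limit shape of one induced matrix contains the full Parisi order parameter.

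\end{document}
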